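# Rate-Distortion Limits of Deeper Distillation in Coding for Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codecs for machines are often trained to match one layer of the task model in mean squared error. Harell *et al.* found that deeper layers tend to give better task performance at equal rate, and left open when this can be proved. We determine the exact worst case for optimal codecs, over sources that may have memory across frames. Let $d_1,d_2$ be non-proportional squared errors at two layers, and let $d_T$ be the task distortion (squared error or 0–1 loss). Under a regularity condition met by all Lipschitz backends, distilling the second layer is always within a factor $k$ of distilling the first if and only if $d_T\le b\,d_2-a\,d_1\le k\,d_T$ for some $a,b\ge0$. For linear models, memoryless sources give the same answer. For ReLU classifiers satisfying a local non-degeneracy condition, the shallower layer can give error near 0 while the deeper gives error near 1. We also prove two sharp positive results: a rate guarantee for injective linear backends, and a criterion for depth to help in separable models with independent factors.

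**Index Terms:** Rate-Distortion Theory, Coding for Machines, Distillation, Mismatched Distortion, Split Computing.

## 1 Introduction

When compressed data are consumed by a neural network, a codec is judged by its effect on the network's output. Task labels are often unavailable when the codec is trained, so the designer picks an intermediate layer, the *distillation point*, and minimises the mean squared error (MSE) there. This choice can change the required rate several-fold [1].

Harell *et al.* [1] prove that supervised optimisation is at least as good as distillation, and give conditions under which it is strictly better. They then ask whether a deeper distillation point is better than a shallower one. Their experiments largely say yes, but their theory covers only comparisons with the task output. They note that the one earlier sufficient condition [2] may be too restrictive, and leave the search for a weaker one open.

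We determine how far a guarantee of this kind can go. Our contributions are:

- For every regular task model (Section 2.2) and any two layers with non-proportional distortions, we find the exact factor by which one can be worse than the other, over sources that may have memory. For linear models, memoryless sources suffice.
- We construct extreme reversals. Non-degenerate ReLU classifiers can go from almost no errors to almost all errors on a source with memory. Balanced linear networks with singular Gaussian inputs can rank their layers in any order, at all positive rates at once.
- For an injective linear backend at the cut point, we find the exact worst-case trade-off between the rate and the distortion lost by forgoing supervision.
- For separable models with independent factors and distinct gains, we give a necessary and sufficient condition for the deeper layer always to be at least as good.

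Section 2 contains the formulation and the worst-case theory. Section 3 considers structured models and sources, and Section 4 concludes. Rates are in bits, and all proofs are in Appendix A.

## 2 Rate-Distortion Theory for Distillation

### 2.1 Introduction

Most theory on the choice of layer concerns the *cut point*, where features are encoded. Choi and Bajić [3] show that coding features needs no more rate than coding the input, and [1] gives conditions for equality. Equality can fail when tasks are added [4], and deeper cuts can perform worse with practical entropy models [5]. We keep the cut point fixed and vary the training objective.

The closest result on our question is [2, Theorem 2]. It assumes that every quantiser has the same expected distortion at the two layers, so that the two objectives coincide.

Distillation is also a case of mismatched distortion. For a fixed memoryless source, Niesen, Shah and Wornell [6] characterise the worst true distortion of a code that meets a surrogate constraint. Stiles and Wornell [7] show that the ranking of surrogate objectives in a Gaussian information bottleneck can reverse with the rate. Neither work characterises when one surrogate beats another on all sources.

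The upper bound in our main theorem is the standard exchange argument of revealed preference, and the form of its criterion recalls Harsanyi's aggregation theorem [8]. Caplin and Dean [9] use exchange inequalities to characterise behaviour that is optimal for *some* information cost. Here the cost is fixed to be mutual information, and the work lies in constructing a source that makes the inequalities tight.

### 2.2 Problem Formulation

The codec reconstructs in a Borel set $\mathcal X\subseteq\mathbb R^m$. This is the input space, or the feature space at a cut point preceding all distillation points. The task is $T=f(X)$, with $f$ non-constant. The distillation points are $Y_i=g_i(X)$ for $i=1,\dots,L$, with backends $h_i$ such that $f=h_i\circ g_i$. All maps are measurable and take values in Euclidean spaces. Put

$$d_i(x,z)=\|g_i(x)-g_i(z)\|^2,\qquad d_T(x,z)=\|f(x)-f(z)\|^2.$$

Representing classes by one-hot vectors divided by $\sqrt2$ makes $d_T$ the 0–1 loss.

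Call an input $z$ *stable* if there is a constant $C$ with $d_T(z,x)\le C\,d_i(z,x)$ for all $x$ and $i$. Call the model *regular* if every vector $(g_1(z),\dots,g_L(z),f(z))$ is a limit of such vectors for stable inputs. With Lipschitz backends, every input is stable. For a continuous network followed by an argmax, every input with a unique top score is stable. Such a classifier is therefore regular if each tied input is a limit of untied inputs with the same label.

A *source* is a block $X=(X_1,\dots,X_n)$ of frames in $\mathcal X$, with any $n\ge1$ and any joint law whose features have finite second moments. The model acts on each frame, and distortions are averaged over frames. The single-frame case $n=1$ is the usual memoryless setting. A *quantiser* is a conditional law of $\widehat X\in\mathcal X^n$ given $X$, and its rate is $I(X;\widehat X)$.

A quantiser is *$\varepsilon$-optimal for $Y_i$ at rate $R$* if its rate is at most $R$ and its value of $\mathbb E d_i$ is within $\varepsilon$ of the infimum under that constraint. Define

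$$\overline D_i(R)=\lim_{\varepsilon\downarrow0}\ \sup\ \mathbb E d_T,\qquad \underline D_i(R)=\lim_{\varepsilon\downarrow0}\ \inf\ \mathbb E d_T,$$

where both extrema are over these quantisers. They are the worst and best task distortions of optimal distillation at $Y_i$. Keeping both makes our results independent of tie-breaking. The supervised optimum, the infimum of $\mathbb E d_T$ at rate at most $R$, is denoted $D_T^*(R)$.

### 2.3 Multiple Distillation Points

Let $\mathcal C$ be the set of finite nonnegative combinations of the vectors

$$\big(d_1(x,z),\dots,d_L(x,z),d_T(x,z)\big),\qquad x,z\in\mathcal X.$$

Write the entries of $v\in\mathcal C$ as $v(1),\dots,v(L),v(T)$. The expected distortions of any quantiser, when finite, form a vector in the closure of $\mathcal C$. If $v_i$ belongs to an optimal quantiser for $Y_i$ at a common rate, then $v_i(i)\le v_j(i)$, because each codec wins on its own objective. Theorem 3 of [1] is an inequality of this type.

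Up to scale and boundary cases, these inequalities are the only constraint on the task distortions.

**Theorem 1.** *Let the model be regular and $L\ge2$. Let $v_1,\dots,v_L\in\mathcal C$ satisfy $v_i(i)<v_j(i)$ for all $j\ne i$. For every $\varepsilon>0$ there are a finitely supported source, a rate $R>0$ and a scale $c>0$ such that, for every $i$, both $\underline D_i(R)/c$ and $\overline D_i(R)/c$ are within $\varepsilon$ of $v_i(T)$.*

The source has $L$ independent parts, and the rate suffices for all but one of them. Each layer drops the part that it values least.

### 2.4 Two Distillation Points

We think of $Y_2$ as deeper than $Y_1$, although the proofs do not need this.

**Theorem 2.** *Let the model be regular, let $d_1,d_2$ not be proportional, and let $k>0$. If there are $a,b\ge0$ with*

$$d_T\le b\,d_2-a\,d_1\le k\,d_T\quad\text{on }\mathcal X\times\mathcal X,\tag{1}$$

*then $\overline D_2(R)\le k\,\underline D_1(R)$ for every source and rate. Otherwise, some finitely supported source and rate give $\underline D_2(R)>k\,\overline D_1(R)$.*

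The worst-case *penalty* $\kappa$ of using $Y_2$ in place of $Y_1$ is thus the infimum of the $k$ for which (1) is solvable. Taking $k=1$ gives the weakest condition on the model under which deeper is always at least as good.

**Corollary 2.1.** *Under the conditions of Theorem 2, $\overline D_2\le\underline D_1$ for every source and rate if and only if $d_2=\alpha d_1+\beta d_T$ for some $\alpha\ge0$ and $\beta>0$.*

Up to an isometry, the deeper layer must be $(\sqrt\alpha\,Y_1,\sqrt\beta\,T)$, which is the shallower layer with the output appended.

**Corollary 2.2.** *Under the conditions of Theorem 2:*

1. *If $\kappa<\infty$, then $d_2$ is one fixed multiple of $d_1$ on all pairs of inputs with equal task output.*
2. *If some pair has $d_2=0<d_1$, then $\overline D_2\le\underline D_1$ for every source and rate if and only if $d_2$ is proportional to $d_T$.*

So **if the deeper layer discards any information, the supervised comparison proved in [1] is the only case in which it is at least as good on every source**.

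The scale $c$ in Theorem 1 can be small. The next result shows that the gap can also be as large as possible in absolute terms.

**Theorem 3.** *Let $f$ be a classifier. Suppose that on an open convex set $\Omega\subseteq\mathcal X$ the maps $g_1,g_2$ are affine and $d_1,d_2$ are not proportional. Suppose also that a hyperplane divides $\Omega$ into two nonempty open halves of stable inputs, with two different constant labels. Then for every $\varepsilon>0$ there are a finitely supported source and a rate with*

$$\overline D_1(R)\le\varepsilon,\qquad \underline D_2(R)\ge1-\varepsilon.$$

For a ReLU network, take a point inside a linear region where exactly two top scores tie and have different gradients. A small ball around it satisfies the hypotheses, unless the layers between $Y_1$ and $Y_2$ scale all distances there by the same factor.

These constructions use long blocks of dependent frames. For *linear models*, where $\mathcal X=\mathbb R^m$ and all $g_i,h_i$ are linear, one frame is enough.

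**Theorem 4.** *Let the model be linear, with $d_1,d_2$ not proportional. If (1) has no solution for a given $k>0$, then some single-frame source on four points and some rate give $\underline D_2(R)>k\,\overline D_1(R)$. If $k=1$, a single-frame Gaussian source of rank two can be used instead.*

For linear models, $d_i(x,z)=(x-z)^\top G_i(x-z)$ for $i\in\{1,2,T\}$. The penalty is then the value of a semidefinite program: minimise $k$ subject to $G_T\preceq bG_2-aG_1\preceq kG_T$ and $a,b\ge0$.

### 2.5 Supervised Setting

Theorem 4 of [1] gives conditions under which supervision strictly saves rate, but does not quantify the saving. For injective linear backends, we find the worst case exactly.

**Theorem 5.** *Let $\mathcal X=\mathbb R^m$ and $Y_1=X$. Let $f$ be linear and injective, with condition number $\sqrt K$. For every source, every $R$ and every $\alpha\in[1,K]$,*

$$\overline D_1(\alpha R)\le\frac K\alpha\,D_T^*(R).$$

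*For every such $f$ and $\alpha$, and every $k<K/\alpha$, some source and rate give $\underline D_1(\alpha R)>k\,D_T^*(R)$.*

In particular, distillation at $K$ times the rate always matches supervision.

## 3 Design Considerations

Section 2 shows that an explanation of the experiments in [1] must, in general, use properties of the data. We give one such property, and then examine two that do not suffice.

### 3.1 Independent Factors

Call the model *separable* if $\mathcal X$ is a product of factors and

$$d_i(x,z)=\sum_j w_{ij}\,\|\phi_j(x^{(j)})-\phi_j(z^{(j)})\|^2,\qquad i\in\{1,2,T\},$$

with non-constant maps $\phi_j$, weights $w_{1j},w_{2j}>0$, and $w_{Tj}\ge0$. Factor $j$ has gain $\mu_j=w_{2j}/w_{1j}$ between the two layers, and gain $\nu_j=w_{Tj}/w_{2j}$ in the backend. A source has *independent factors* if the sequences $(X_1^{(j)},\dots,X_n^{(j)})$ are independent across $j$. Their laws are otherwise arbitrary.

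**Theorem 6.** *Let the model be separable with distinct gains $\mu_j$, and let $k\ge1$. Then $\overline D_2\le k\,\underline D_1$ for every source with independent factors and every rate if and only if*

$$\mu_j<\mu_l\ \Longrightarrow\ \nu_j\le k\,\nu_l.$$

For $k=1$, the condition says that the backend continues to favour the factors that the preceding layers favoured.

### 3.2 Balanced Linear Networks

Let $Y_0=X$, $Y_l=W_l\cdots W_1X$ and $T=Y_L$, with square invertible weights. The network is *balanced* if $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l$. Training with weight decay drives linear networks towards this condition (see [10]). Put $G=W_1^\top W_1$.

**Corollary 6.1.** *Consider layers $0\le s<t<L$ of a balanced network in which $G$ is not a multiple of the identity.*

1. *If the source has independent coordinates in an orthonormal eigenbasis of $G$, then $\overline D_t\le\underline D_s$ at every rate.*
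2. *Let $y$ range over the eigenvalues of $G^{t-s}$, and put $p=(L-s)/(t-s)$. Let $\ell$ be the affine function that agrees with $y^p$ at the smallest and largest $y$. The penalty of using $Y_t$ in place of $Y_s$ is $\kappa=\max_y\ell(y)/y^p$. It exceeds 1 exactly when $G$ has at least three distinct eigenvalues.*

For $s=0$ and $t=L/2$, the penalty is at most the Kantorovich constant $(1+c)^2/(4c)$, where $c$ is the condition number of $f$. Without a bound on conditioning, even a Gaussian input puts no constraint on the order of the layers.

**Theorem 7.** *Let $L\ge2$ and $\theta_0,\dots,\theta_{L-1}\in[0,1]$. There are a balanced network of depth $L$ and width $2(L+1)$, and a single-frame Gaussian source of rank two, such that for all $l<L$ and all $R>0$,*

$$\overline D_l(R)=\underline D_l(R)=D_T^*(R)+\theta_l\,\Gamma(R),\qquad\text{where }\Gamma(R)>0.$$

### 3.3 Toy Example

Harell *et al.* propose to explain the benefit of depth by *task-appropriateness* $\rho$. For two classes with equal variance, $\rho$ is the squared distance between the class means divided by that variance.

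Let $K\ge2$ be an integer. Let $X=(Z_0,\dots,Z_{K^3})$ be one standard Gaussian frame, with label $\operatorname{sign}Z_0$, and put

$$Y_1=\big(Z_0,\ Z_1/\sqrt K,\dots,Z_{K^3}/\sqrt K\big),\qquad Y_2=\big(Z_0,\ \sqrt K Z_1\big).$$

Then $\rho=(8/\pi)/(1-2/\pi+v)$, with $v=K^3,K^2,K$ at $X,Y_1,Y_2$ respectively. So $\rho$ grows by a factor of about $K$ per layer, and $Y_2$ is also the most compact layer.

At $R=\frac12\log_2K$, reverse water-filling [11] for $Y_1$ spends the whole rate on $Z_0$, and the classification error is $\frac1\pi\arcsin K^{-1/2}$. For $Y_2$ it spends the whole rate on $Z_1$, and the error is $1/2$. The score $\rho$ measures the total variance of the irrelevant coordinates, whereas the codec serves the largest individual variances first.

## 4 Summary and Conclusion

For regular models and sources that may have memory, criterion (1) gives the exact worst case of replacing one distillation point by a non-proportional one. The deeper point is at least as good on every source only when its distortion is a nonnegative combination of the shallower distortion and the task distortion. For separable models with independent factors, an ordering of the gains is enough.

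These are statements about optimal codecs on worst-case or structured sources, and they do not conflict with the gains measured on natural images in [1]. We have not determined the exact single-frame penalty for nonlinear models, where it may be smaller than $\kappa$.

## Appendix A: Theorem Proofs

### A.1 The Construction

Take finitely many pairs $(x_u,z_u)$ with positive weights $w_u$ summing to 1, and divide them into parts $1,\dots,P$. Draw an index $U$ with law $w$ and an independent $B\sim\mathrm{Bernoulli}(\delta)$, where $0<\delta\le\frac12$. Put $\sigma^2=\delta(1-\delta)$. Let $V=x_U$ if $B=1$, and $V=z_U$ otherwise.

Let $\widehat V$ be a reconstruction. Let $\mathcal F$ be a $\sigma$-field for which $U$ and $\widehat V$ are measurable, and put $\beta=\mathbb E[B\mid\mathcal F]$. Suppose that there are numbers $t_j$ with

$$\mathbb E[(B-\beta)^2\mid U=u]=\sigma^2t_j\quad\text{for every $u$ in part $j$}.\tag{2}$$

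Thus $t_j\in[0,1]$ measures how much of part $j$ is lost.

Fix a layer $i$. Put $c_j=\sum_{u\text{ in part }j}w_u\,d_i(x_u,z_u)$ and

$$\bar Y=\mathbb E[g_i(V)\mid\mathcal F]=(1-\beta)g_i(z_U)+\beta g_i(x_U).$$

By orthogonality,

$$\mathbb E d_i(V,\widehat V)=\sigma^2\sum_jt_jc_j+\mathcal E,\qquad \mathcal E=\mathbb E\|g_i(\widehat V)-\bar Y\|^2.\tag{3}$$

**Lemma 1.** *Suppose $\gamma=\min_{j\ne i}c_j-c_i>0$, and put $\bar c=\max_jc_j$ and $\Lambda=4+4\bar c/\gamma$. Suppose that, for some $\eta,\xi\ge0$,*

$$\sum_jt_j\ge1-\eta,\qquad \mathbb E d_i(V,\widehat V)\le\sigma^2(c_i+\xi\bar c).$$

*(a) Let $Y^*=(1-\delta)g_i(z_U)+\delta g_i(x_U)$ on part $i$, and $Y^*=g_i(V)$ elsewhere. Then*

$$\mathbb E\|g_i(\widehat V)-Y^*\|^2\le\Lambda\sigma^2\bar c\,(\xi+\eta).$$

*(b) If all $x_u,z_u$ are stable with constant $C$, then*

$$\Bigg|\sqrt{\frac{\mathbb E d_T(V,\widehat V)}{\delta}}-\sqrt{\sum_{u\text{ in part }i}w_u\,d_T(x_u,z_u)}\Bigg|\le\sqrt{2C\Lambda\bar c\,(\xi+\eta+\delta)}.$$

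*Proof.* Put $\tau=\sum_{j\ne i}t_j$. Since $\sum_jt_jc_j\ge(1-\eta)c_i+\gamma\tau$, (3) gives

$$\sigma^2\gamma\tau+\mathcal E\le\sigma^2\bar c\,(\xi+\eta).$$

On part $i$, the variance of $\beta$ given $U$ is $\sigma^2(1-t_i)$, and $1-t_i\le\tau+\eta$. Hence

$$\mathbb E\|\bar Y-Y^*\|^2=\sigma^2\Big(\sum_{j\ne i}t_jc_j+(1-t_i)c_i\Big)\le\sigma^2\bar c\,(2\tau+\eta).$$

These two bounds and $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ give (a).

For (b), let $V^*=z_U$ on part $i$, and $V^*=V$ elsewhere. Then $\mathbb E\|Y^*-g_i(V^*)\|^2=\delta^2c_i$. By (a) and stability,

$$\mathbb E d_T(V^*,\widehat V)\le2C\Lambda\delta\bar c\,(\xi+\eta+\delta).$$

Also $\mathbb E d_T(V,V^*)=\delta\sum_{u\text{ in part }i}w_u\,d_T(x_u,z_u)$. The triangle inequality in $L^2$ gives (b). ∎

**The block source.** Suppose the weights are rational and $\delta=1/N$ for an integer $N\ge2$. Let $S_1,\dots,S_P$ be independent and uniform on $\{1,\dots,M\}$. Use one frame for each pair $(u,\omega)$, where $\omega$ ranges over all maps $\{1,\dots,M\}\to\{1,\dots,N\}$, and repeat each $u$ in proportion to $w_u$.

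For $u$ in part $j$, frame $(u,\omega)$ equals $x_u$ if $\omega(S_j)=1$, and $z_u$ otherwise. Each part is thus a biased version of the long code [12] of its message. A quantiser that copies $r$ parts and outputs constants on the others has rate at most $r\log_2M$.

**Lemma 2.** *For any quantiser of the block source, let $V,\widehat V$ be a uniformly chosen frame and its reconstruction. Let $\mathcal F$ be generated by $\widehat X$ and the position of the frame. Then (2) holds, and*

$$\sum_jt_j\ge P-\frac{I(X;\widehat X)+P}{\log_2M}.$$

*Proof.* On part $j$ we have $B=\mathbf 1\{\omega(S_j)=1\}$, which is Bernoulli$(\delta)$ given $U$. Let $S_j'$ be a conditionally independent copy of $S_j$ given $\widehat X$, and put $B'=\mathbf 1\{\omega(S_j')=1\}$. The map $\omega$ is uniform and independent of $(U,S_j,S_j')$, so

$$\mathbb E[(B-\beta)^2\mid U=u]=\tfrac12\Pr(B\ne B'\mid U=u)=\sigma^2\Pr(S_j\ne S_j').$$

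This is (2) with $t_j=\Pr(S_j\ne S_j')$. Fano's inequality gives $H(S_j\mid\widehat X)\le1+t_j\log_2M$. The claim follows because

$$\sum_jH(S_j\mid\widehat X)\ge H(S_1,\dots,S_P\mid\widehat X)=P\log_2M-I(X;\widehat X).\qquad∎$$

### A.2 Proof of Theorem 1

Write each $v_j$ as a positive combination of distortion vectors, and let the corresponding pairs form part $j$. By regularity, an arbitrarily small perturbation makes all points stable and all weights rational, while keeping the strict inequalities. After a common rescaling, the weights sum to 1.

Use the block source with $P=L$, $\log_2M=LN$ and $R=(L-1)\log_2M$. By Lemma 2, every quantiser of rate at most $R$ has $\sum_jt_j\ge1-\delta$.

Fix $i$, so that $c_j=v_j(i)$ and $\gamma>0$. Outputting $z_u$ on part $i$ and copying the other parts has rate at most $R$ and gives $\mathbb E d_i=\delta c_i$. Hence every $\delta^2\bar c$-optimal quantiser satisfies

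$$\mathbb E d_i\le\delta c_i+\delta^2\bar c\le\sigma^2(c_i+4\delta\bar c).\tag{4}$$

Lemma 1(b), with $\eta=\delta$ and $\xi=4\delta$, gives $\mathbb E d_T/\delta=v_i(T)+O(\sqrt\delta)$, uniformly over these quantisers. Take $\delta$ small. ∎

### A.3 Proof of Theorem 2 and Its Corollaries

Assume (1). Let $\mathbb E_1,\mathbb E_2$ denote expectation under $\varepsilon$-optimal quantisers for $Y_1,Y_2$ at rate $R$. Then

$$\begin{aligned}\mathbb E_2d_T+\mathbb E_2[a\,d_1]&\le\mathbb E_2[b\,d_2]\le\mathbb E_1[b\,d_2]+b\varepsilon\\&\le k\,\mathbb E_1d_T+\mathbb E_1[a\,d_1]+b\varepsilon\\&\le k\,\mathbb E_1d_T+\mathbb E_2[a\,d_1]+(a+b)\varepsilon.\end{aligned}$$

The first inequality shows that $\mathbb E_2[a\,d_1]$ is finite. Cancel it and let $\varepsilon\to0$.

Now assume that (1) has no solution. We claim that there are $p,q\in\mathcal C$ with

$$p(1)<q(1),\qquad q(2)<p(2),\qquad q(T)>k\,p(T).\tag{5}$$

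If not, the convex cone

$$\big\{\big(q(1)-p(1),\ p(2)-q(2),\ q(T)-k\,p(T)\big):p,q\in\mathcal C\big\}$$

misses the open positive orthant. By separation, some nonzero $(a,b,c)\ge0$ has nonpositive inner product with every element of this cone. Setting first $p=0$ and then $q=0$ gives

$$c\,d_T\le b\,d_2-a\,d_1\le ck\,d_T.$$

If $c=0$, then $d_1,d_2$ are proportional. If $c>0$, division by $c$ solves (1). Both are excluded, so (5) holds. Theorem 1 with $v_1=p$ and $v_2=q$ completes the proof.

For the corollaries, note that (1) forces $b>0$, because $f$ is non-constant. At $k=1$ it reads $d_T=b\,d_2-a\,d_1$, which gives Corollary 2.1. A pair with $d_T=0$ must have $b\,d_2=a\,d_1$, and a pair with $d_2=0<d_1$ forces $a=0$. This gives Corollary 2.2. ∎

### A.4 Proof of Theorem 3

On $\Omega$, write $d_i(x,z)=Q_i(x-z)$ for a quadratic form $Q_i$. Consider the vectors that are not parallel to the hyperplane and on which both forms are positive. They are dense, so $Q_2/Q_1$ is not constant on them. Choose two such vectors with $Q_2(e_1)/Q_1(e_1)>Q_2(e_2)/Q_1(e_2)$.

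Let $\delta=1/N$, $w_1=\delta$ and $w_2=1-\delta$. Rescale $e_1$ so that

$$w_1Q_1(e_1)<w_2Q_1(e_2),\qquad w_2Q_2(e_2)<w_1Q_2(e_1).$$

Part $j$ consists of the single pair $(z_j+e_j,z_j)$. Take $z_1\in\Omega$ off the hyperplane, and take $z_2=x_0-\frac\delta2e_2$ with $x_0\in\Omega$ on the hyperplane. Shrink $e_1,e_2$ by a common factor until both pairs lie in $\Omega$ and the first lies in one half.

Put $\bar x_j=z_j+\delta e_j$. Then $\bar x_1$ has the label of both points of part 1, while $\bar x_2$ and $z_2$ have different labels. All six points are stable.

Use the block source with $R=\log_2M$, and put $\eta=2/\log_2M$. Let $V^*=\bar x_i$ on part $i$, and $V^*=V$ on the other part. This reconstruction has rate at most $R$ and $\mathbb E d_i=\sigma^2c_i$. Moreover $g_i(V^*)=Y^*$, since $g_i$ is affine on $\Omega$.

Apply Lemma 2 and Lemma 1(a) with $\xi=\eta$. By stability, every $\sigma^2\bar c\eta$-optimal quantiser for $Y_i$ has $\Pr\big(f(\widehat V)\ne f(V^*)\big)=O(\eta)$, with a constant independent of $M$. Finally, $\Pr\big(f(V^*)\ne f(V)\big)$ is 0 for $i=1$ and $(1-\delta)^2$ for $i=2$. Choose $\delta$ small and then $M$ large. ∎

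### A.5 Proof of Theorem 4

We first record a form of reverse water-filling that covers nearly optimal quantisers.

**Lemma 3.** *Let the model be linear, and let $X=AZ$ be a single frame with $Z$ standard Gaussian and $A^\top G_iA\ne0$. Then $\operatorname{tr}(A^\top G_iA\Delta)$ has a unique minimiser $\Delta_i$ on*

$$\mathcal S=\{0\preceq\Delta\preceq I:\det\Delta\ge2^{-2R}\},$$

*and $\overline D_i(R)=\underline D_i(R)=\operatorname{tr}(A^\top G_TA\Delta_i)$.*

*Proof.* For a quantiser of rate at most $R$, the matrix $\Delta=\mathbb E\operatorname{Cov}(Z\mid\widehat X)$ lies in $\mathcal S$, by the maximum-entropy property of Gaussians. By orthogonality,

$$\mathbb E d_i=\operatorname{tr}(A^\top G_iA\Delta)+\mathbb E d_i\big(\mathbb E[X\mid\widehat X],\widehat X\big),$$

and the same holds for $d_T$. Gaussian test channels attain every $\Delta\in\mathcal S$ with zero second term.

The set $\mathcal S$ is compact and convex. The midpoint of two distinct minimisers would have determinant above $2^{-2R}$, so it could be scaled down to reduce the positive objective. Hence the minimiser is unique. For $\varepsilon$-optimal quantisers, as $\varepsilon\to0$, we therefore have $\Delta\to\Delta_i$ and the second term tends to 0. The second term for $d_T$ also tends to 0, since $d_T\le Cd_i$. ∎

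If $A^\top G_iA$ has eigenvalues $\lambda_j$, then $\Delta_i$ has the same eigenvectors and eigenvalues $\min(1,\zeta/\lambda_j)$, where $\zeta$ is set by $\det\Delta_i=2^{-2R}$ [11, Theorem 10.3.3].

**Reduction to two directions.** We use the rank-one decomposition of [13]. Write $Q_i(e)=e^\top G_ie$. Any $v\in\mathcal C$ has entries $v(i)=\operatorname{tr}(A^\top G_iA)$ for some matrix $A$.

Suppose $v(2)>0$ and put $\lambda=v(1)/v(2)$. The symmetric matrix $A^\top(G_1-\lambda G_2)A$ has trace zero, so it is orthogonally similar to a matrix with zero diagonal. After multiplying $A$ on the right by an orthogonal matrix, every column therefore satisfies $Q_1=\lambda Q_2$.

Columns with $Q_2=0$ also have $Q_T=0$. Over the other columns, $v(T)/v(2)$ is a weighted mean of $Q_T/Q_2$. Thus some rescaled column has $(Q_1,Q_2)=(v(1),v(2))$ and $Q_T\le v(T)$, and likewise with $Q_T\ge v(T)$.

In (5) we have $p(2)>0$, and $q(2)>0$ because $q(T)>0$. We obtain vectors with

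$$Q_1(e_1)<Q_1(e_2),\qquad Q_2(e_2)<Q_2(e_1),\qquad Q_T(e_2)>k\,Q_T(e_1).\tag{6}$$

**The four-point source.** Choose $e_0$ with $Q_1(e_0),Q_2(e_0)>0$, and put $z_1=0$ and $z_2=e_0/\delta$. Let $U$ be uniform on $\{1,2\}$, and let $X=V=z_U+Be_U$. Set $R=1+\frac12H(B)$, and let $\mathcal F$ be generated by $(U,\widehat X)$. Each part has one pair, so (2) holds.

Outputting $z_i$ when $U=i$, and $X$ otherwise, has rate at most $R$. So (4) holds for every $\delta^2\bar c$-optimal quantiser for $Y_i$.

At layer $i$, the two parts are a distance of order $1/\delta$ apart. By (4) and Markov's inequality, $U$ can be recovered from $\widehat X$ with error probability $O(\delta^3)$. Hence $H(U\mid\widehat X)=o(\delta)$, and

$$I(B;\widehat X\mid U)\le\tfrac12H(B)+o(\delta).\tag{7}$$

Put $\ell=\ln(1/\delta)$. The binary relative entropy, in nats, satisfies

$$\mathrm{KL}(\beta\|\delta)\ge\ell\beta^2-2\beta.$$

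Indeed, for $\beta<\delta$ the right side is nonpositive. For $\beta\ge\delta$, we have $\mathrm{KL}(\beta\|\delta)\ge\beta\ln(\beta/\delta)-\beta\ge\beta^2\ln(\beta/\delta)-\beta$, and $\beta^2\ln\beta\ge-\beta$.

In nats, the left side of (7) is $\mathbb E\,\mathrm{KL}(\beta\|\delta)$, and $H(B)\le\delta(\ell+1)$. Therefore $\sum_j\mathbb E[\beta^2\mid U=j]\le\delta(1+O(1/\ell))$. Since $\sigma^2t_j=\delta-\mathbb E[\beta^2\mid U=j]$, we get $t_1+t_2\ge1-O(1/\ell)$.

Lemma 1(b) now gives $\mathbb E d_T/\delta\to Q_T(e_i)/2$ uniformly as $\delta\to0$. The first claim follows from (6).

**The Gaussian source.** Let $k=1$. By (6), $e_1,e_2$ span a plane, and on this plane $Q_T$ is not of the form $bQ_2-aQ_1$ with $a,b\ge0$. The form $Q_2$ is positive definite there, since otherwise $Q_T\le CQ_2$ would make $Q_T$ a multiple of $Q_2$.

Choose coordinates on the plane in which $G_2=I$ and $G_1=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1>\lambda_2$. Let $y_0=(1,0)^\top$, and let $w$ minimise $Q_T$ over unit vectors. If $Q_T(y_0)=Q_T(w)$, then $G_T$ is diagonal with nondecreasing entries, and so has the excluded form. Thus $Q_T(y_0)>Q_T(w)$.

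Take $X=AZ$ in this plane, with $A=(I+\theta ww^\top)^{1/2}$. The top eigenvector of $AG_2A$ is $w$. For small $\theta>0$, the matrix $AG_1A$ has a simple top eigenvalue with unit eigenvector $y_\theta$ near $y_0$, so that $Q_T(Ay_\theta)>Q_T(Aw)$.

For small $R>0$, reverse water-filling codes only the top eigenvector $y$. By Lemma 3, the task distortion is

$$\operatorname{tr}(AG_TA)-(1-2^{-2R})\,Q_T(Ay),$$

which is strictly smaller for $Y_1$. ∎

### A.6 Proof of Theorem 5

Scale $f$ so that $d_1\le d_T\le Kd_1$. Let $\widetilde X$ come from any quantiser of rate at most $R$, and let $\widehat X$ be $\varepsilon$-optimal for $Y_1$ at rate $\alpha R$. Take them conditionally independent given $X$. Then $\bar X=\mathbb E[X\mid\widetilde X,\widehat X]$ has rate at most $(1+\alpha)R$. For $d\in\{d_1,d_T\}$ and $X'\in\{\widetilde X,\widehat X\}$, orthogonality gives

$$\mathbb E d(X,X')=\mathbb E d(X,\bar X)+\mathbb E d(\bar X,X').$$

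Consider the quantiser that outputs $\widetilde X$ with probability $1/\alpha$, and $\bar X$ otherwise. Its rate is at most $R/\alpha+(1-1/\alpha)(1+\alpha)R=\alpha R$. Comparing it with $\widehat X$ gives $\mathbb E d_1(\bar X,\widehat X)\le\mathbb E d_1(\bar X,\widetilde X)/\alpha+\varepsilon$. Hence

$$\mathbb E d_T(\bar X,\widehat X)\le\frac K\alpha\,\mathbb E d_T(\bar X,\widetilde X)+K\varepsilon.$$

Adding $\mathbb E d_T(X,\bar X)$ and using $K/\alpha\ge1$ proves the upper bound.

For sharpness, use the block source with $\delta=\frac12$ and $P=n_1+n_2$ equally weighted parts, where $n_2=\lceil\alpha n_1\rceil$. Each part has one pair. The first $n_1$ pairs lie along a top singular direction of $f$, with $d_1=1$ and $d_T=K$. The others lie along a bottom singular direction, with $d_1=d_T=1+\theta$, where $\theta>0$.

Put $R=n_1\log_2M$ and $\eta=P/\log_2M$, and measure distortion in units of $\sigma^2/P$. Copying the first $n_1$ parts and outputting midpoints elsewhere shows that $D_T^*(R)\le(1+\theta)n_2$. At rate $\alpha R$, we can instead copy the last $n_2$ parts with probability $\alpha n_1/n_2$, which gives

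$$\mathbb E d_1=n_1+(1+\theta)(n_2-\alpha n_1).$$

For any quantiser of rate at most $\alpha R$, put $\tau=\sum_{j\le n_1}t_j$. By (3) and Lemma 2,

$$\mathbb E d_1\ge(1+\theta)(P-\alpha n_1-\eta)-\theta\tau.$$

An $\varepsilon$-optimal quantiser therefore has $\theta\tau\ge\theta n_1-(1+\theta)\eta-\varepsilon$. Identity (3), applied to $f$, gives $\mathbb E d_T\ge K\tau$. Thus

$$\underline D_1(\alpha R)\ge K\big(n_1-(1+\theta)\eta/\theta\big).$$

Choose $n_1$ large, then $\theta$ small, and then $M$ large. ∎

### A.7 Proof of Theorem 6 and Corollary 6.1

Assume the condition on the gains. At $R=0$ both layers minimise each factor's distortion separately, so they give the same task distortion. Let $R>0$.

Let $F_j$ be the distortion-rate function of factor $j$, with its value at 0 replaced by its right limit. It is finite, continuous, convex and non-increasing. By independence, the rates of the individual factors under any quantiser sum to at most its total rate. Conversely, product quantisers approach every allocation of the rate.

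So layer $i$ minimises $\sum_jw_{ij}F_j(r_j)$ subject to $\sum_jr_j\le R$. Since $w_{ij}>0$, every limit point of the factor distortions of $\varepsilon$-optimal quantisers, as $\varepsilon\to0$, has the form $(F_j(r_j))_j$ for an optimal allocation.

Let $r,r'$ be optimal allocations for $Y_1,Y_2$, and put $\Delta_j=F_j(r_j')-F_j(r_j)$. Suppose $\Delta_j>0>\Delta_l$. Then $\theta=\min(r_j-r_j',\,r_l'-r_l)$ is positive. By convexity, so are

$$A=F_j(r_j')-F_j(r_j'+\theta),\qquad A'=F_l(r_l)-F_l(r_l+\theta).$$

In the allocation $r$, moving rate $\theta$ from $j$ to $l$ gains $w_{1l}A'$ and, by convexity, costs at most $w_{1j}A$. Optimality gives $w_{1l}A'\le w_{1j}A$. The reverse move in $r'$ gives $w_{2j}A\le w_{2l}A'$. Multiplying these yields $\mu_j\le\mu_l$. The gains are distinct, so $\nu_j\le k\nu_l$.

If no $\Delta_j$ is positive, the claim is immediate. Otherwise let $\nu^*$ be the largest $\nu_j$ with $\Delta_j>0$. Optimality of $r'$ gives $\sum_jw_{2j}\Delta_j\le0$, so

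$$\sum_{\Delta_j>0}w_{Tj}\Delta_j\le\nu^*\sum_{\Delta_l<0}w_{2l}|\Delta_l|\le k\sum_{\Delta_l<0}w_{Tl}|\Delta_l|.$$

When $\Delta_l<0$ we have $|\Delta_l|\le F_l(r_l)$. Hence $\sum_jw_{Tj}\Delta_j\le(k-1)\sum_jw_{Tj}F_j(r_j)$, as required.

Conversely, suppose $\mu_j<\mu_l$ and $\nu_j>k\nu_l$. A pair of inputs differing only in factor $l$, and a pair differing only in factor $j$, generate

$$v_1=(1+\theta)(1/\mu_l,\,1,\,\nu_l),\qquad v_2=(1/\mu_j,\,1,\,\nu_j).$$

For small $\theta>0$ these satisfy (5) with $p=v_1$ and $q=v_2$. All inputs are stable, so the proof of Theorem 1 applies without moving the pairs. In the resulting source, factor $l$ depends only on $S_1$, factor $j$ depends only on $S_2$, and the other factors are deterministic. The factors are therefore independent, which proves the theorem.

For Corollary 6.1, balancedness gives $G_l=G^l$ by induction. Treat each eigenspace of $G$ as a factor. An eigenvalue $\lambda$ has gains $\mu=\lambda^{t-s}$ and $\nu=\lambda^{L-t}$, so the first claim follows from Theorem 6.

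Condition (1) becomes $y^p\le by-a\le ky^p$ on the eigenvalues $y$ of $G^{t-s}$. Any line satisfying the left inequality lies on or above the chord $\ell$ between the extreme eigenvalues. The chord itself satisfies that inequality, and it has positive slope and negative intercept. So $\kappa=\max_y\ell(y)/y^p$. By strict convexity, this exceeds 1 exactly when there is an intermediate eigenvalue. ∎

### A.8 Proof of Theorem 7

Fix $K>1$ and set $\theta_L=0$. For $0\le l\le L$, put

$$y_l=\big(\sqrt{1-\theta_l},\sqrt{\theta_l}\big)^\top,\qquad M_l=I+(K-1)y_ly_l^\top.$$

As $q\to\infty$, the matrix $(q^{-(l-j)^2})_{l,j=0}^L$ tends to the identity. Hence, for large $q$, the system

$$\sum_{j=0}^Lq^{-(l-j)^2}B_j=M_l,\qquad 0\le l\le L,$$

has a solution in symmetric $2\times2$ matrices $B_j$ close to $M_j$. In particular, the $B_j$ are positive definite.

Let every weight matrix equal $W=\operatorname{diag}(I_2,qI_2,\dots,q^LI_2)$, so that the network is balanced. Let $A$ be the vertical stack of the matrices $q^{-j^2/2}B_j^{1/2}$, and let $X=AZ$ with $Z\sim\mathcal N(0,I_2)$. Then

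$$A^\top G_lA=\sum_jq^{2jl-j^2}B_j=q^{l^2}M_l.$$

By reverse water-filling, $\Delta_l=\delta_2I-(\delta_2-\delta_1)y_ly_l^\top$, where

$$\delta_2=\min\big(1,\sqrt K\,2^{-R}\big),\qquad \delta_1=2^{-2R}/\delta_2.$$

For $R>0$ we have $\delta_1<\delta_2$. By Lemma 3, the task distortion of layer $l$ is

$$q^{L^2}\operatorname{tr}(M_L\Delta_l)=q^{L^2}\big(K\delta_1+\delta_2+\theta_l(K-1)(\delta_2-\delta_1)\big).$$

The case $l=L$ is $D_T^*(R)$. The theorem follows with $\Gamma(R)=q^{L^2}(K-1)(\delta_2-\delta_1)$. ∎
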